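# When Meeting Sizes Respond to Play: Sharp Limits to $k$-Invariance in Two Classes of Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Badev's (2021) game of behaviors and friendships, a random player revises her behavior and $k-1$ links each period, and the stationary distribution $\pi$ is the same for every $k$. This paper lets $k$ depend on the current state, keeping payoffs, shocks and the uniform draw of participants unchanged. It finds the largest possible departure from $\pi$ in two classes of games.

(a.) With $n$ players, bounded payoff parameters and no externalities, the largest factor by which the probability of a state can be raised is $\exp\Theta(\sqrt n\,\log^{3/2}n)$, for every state.

(b.) In a game with peer effects, $m$ undecided players befriend committed smokers and non-smokers. On average each has $\lambda_1\log m$ friends who behave as she does and $\lambda_0\log m$ who do not, where $\lambda_1>\lambda_0>0$. If $H=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\le1$, the largest shift in the expected number of smokers is $m^{(1+H)/2+o(1)}$.

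(c.) If $H>1$ in this game, two meeting sizes suffice to make all but $o(m)$ undecided players follow any prescribed profile of behaviors.

## 1 Introduction

People reconsider more of their friendships at some times than at others, and the occasion is often a change in the social environment itself. A model of network formation is more useful if its long-run predictions survive this feedback.

The $k$-player consensual dynamic ($k$CD) of Badev (2021) seems well placed in this respect. Its stationary distribution $\pi$ ranks the equilibria of the game and serves as the likelihood, and by his Theorem 1 it does not depend on the meeting size $k$. His Section 3.4.2 adds that the size may follow a random process, on which no assumption is imposed. This is correct when sizes are drawn independently of play, as they are in his estimation algorithm.

This paper asks how much of the invariance remains when the size responds to play. Such feedback looks weak. It consists of a single number, common to the whole population and fixed before anyone knows who will move. Every value of that number, held constant, leads to $\pi$. One might therefore expect the feedback to wash out in a large population.

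### 1.1 Conclusions from the analysis

Without externalities and with bounded payoff parameters, the expectation is partly right. The probability of any chosen state can be multiplied by $\exp(c\sqrt n\log^{3/2}n)$, and this is optimal up to the constant $c$ (Theorem 1). The likelihood can be far off, but every law of large numbers with tails exponentially small in $n$ survives.

Peer effects change the answer. The second class of games enlarges Badev's three-player example, in which one undecided player faces a committed smoker and a committed non-smoker. Under $\pi$, the behaviors of the $m$ undecided players are fair coin flips. If mean degrees are bounded, feedback moves the number of smokers by at most $\sqrt m$ times a power of $\log m$ (Proposition 1). If mean degrees are logarithmic, the largest shift is $m^{(1+H)/2+o(1)}$ for $H\le 1$, where $H$ measures how strongly friendships sort on behavior. For $H>1$, the meeting size can dictate the behavior of almost every undecided player (Theorem 2).

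The threshold $H=1$ has a second meaning. Above it, with high probability under $\pi$, every behavior is a strict best response to the network. Below it, with high probability some behavior is not. So in this game the prediction for the smoking rate breaks down at the point where behaviors become equilibrium play.

### 1.2 Related literature

Logit dynamics in potential games go back to Blume (1993). Nakajima (2007), Mele (2017) and Badev (2021) use their stationary distributions as likelihoods. Badev (2026) compares meeting sizes for general potentials, and maintains that meetings are independent of the state. Bergin and Lipman (1996) show that state-dependent mutation rates can select any long-run outcome. Alós-Ferrer and Netzer (2010) and Marden and Shamma (2012) show that logit selection depends on the revision process. Here the noise is the same in every state, and one uniformly drawn player moves each period.

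It is well known that a state-dependent choice among $\pi$-preserving kernels need not preserve $\pi$. The literature on adaptive simulation gives counterexamples and conditions for validity (Roberts and Rosenthal, 2007; Łatuszyński, Roberts and Rosenthal, 2013). The closest mechanism is the feedback ratchet of Cao, Dinis and Parrondo (2004), where one switch acts on many particles and the advantage of feedback fades as their number grows. Gast, Gaujal and Le Boudec (2012) prove a mean-field limit for centrally controlled populations with a fixed individual state space. I know of no earlier matching bounds on the distortion of a network game's stationary distribution.

Several tools are borrowed.

- The lower bound in Theorem 1 reduces to the sum of maximized likelihoods of Shtarkov (1987). The power $3/2$ parallels entropy bounds for normal mixtures (Zhang, 2009).
- The exponent $H$ is the one that governs exact recovery in the stochastic block model (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016).
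- The spectral estimates for a mixture of two distributions follow ideas of Madras and Randall (2002) and Ge, Lee and Risteski (2018).

## 2 A game with an endogenous meeting size

### 2.1 Players and preferences

There are $n$ players. A state $S=(a,g)$ consists of behaviors $a_i\in\{0,1\}$, with $a_i=1$ for a smoker, and undirected links $g_{ij}\in\{0,1\}$. Let $d_i$ be the degree of $i$. The preferences in Badev (2021) have the potential

$$
\begin{aligned}
\mathcal P(S)={}&\sum_i v_ia_i+\phi\sum_{i<j}a_ia_j+\sum_{i<j}g_{ij}\big[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big]\\
&+\sum_{i<j<l}q_{ijl}\,g_{ij}g_{jl}g_{li}-\frac\psi2\sum_i(d_i^2+d_i).
\end{aligned}
$$

Let $\pi(S)\propto\exp(\mathcal P(S)/\beta)$, where $\beta$ is the scale of the Gumbel shocks. Outside Section 2.3, $\beta=1$.

A meeting of size $k$ has a uniformly drawn *leader* $i$ and a uniformly drawn set of $k-1$ other players. The leader's logit choice redraws $a_i$ and her links to these players from $\pi$, conditional on everything else. Write $K_k$ for the transition kernel. It is reversible with respect to $\pi$.

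### 2.2 Size rules

**Definition 1.** *A **size rule** chooses the size of each meeting from $\{2,\dots,n\}$, possibly at random, as a function of the past. The choice is made before the participants are drawn. A rule is **Markov** if the size is a function $\kappa(S)$ of the current state.*

Every single-coordinate change has positive probability under every size. A Markov rule therefore has a unique stationary distribution $\pi^\kappa$. The following is a standard fact about finite Markov decision problems with one recurrent class (Puterman, 1994, Chapter 8).

**Fact 1.** *Fix a function $F$ of the state and a set of permitted sizes. No size rule gives $F$ a larger long-run average expectation than $\max_\kappa\mathbb E_{\pi^\kappa}F$, where the maximum is over Markov rules with these sizes.*

Lower bounds for Markov rules can thus be proved with rules that have memory.

### 2.3 An example

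Take the three-player game in Badev (2021, Section 2.3). Player 2 always smokes and player 3 never does. Set $v_1=-1$, $\phi_S=\phi_N=5$, $\psi=1$ and $w=q=\phi=0$.

In state $S^+$, player 1 abstains and the only link is $13$. In state $S^-$, she smokes and the only link is $12$. Their potentials are $3$ and $2$, and all other states have potential at most $0$. Hence $\pi(S^-)/\pi(S^+)=e^{-1/\beta}$.

Let $\kappa=3$ at $S^+$ and $\kappa=2$ elsewhere. The chain moves from $S^+$ to $S^-$ with probability at least $e^{-1/\beta}/24$. It leaves $S^-$ with probability at most $3e^{-2/\beta}$. Balancing flows at $S^-$ gives

$$\pi^\kappa(S^-)/\pi^\kappa(S^+)\ge e^{1/\beta}/72 .$$

For small noise, the ranking is reversed. This is easy because the rule has only one player to watch. The next section holds the noise fixed and lets the population grow.

## 3 The limits of $k$-invariance

### 3.1 Games without externalities

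**Theorem 1.** [Independent choices] *Let $\phi=\phi_S=\phi_N=q=\psi=0$ and $|v_i|,|w_{ij}|\le\bar v$. There are constants $c,C>0$, depending only on $\bar v$, such that for all large $n$ and every state $S^*$,*

$$c\sqrt n\,\log^{3/2}n\;\le\;\log\max_\kappa\frac{\pi^\kappa(S^*)}{\pi(S^*)}\;\le\;C\sqrt n\,\log^{3/2}n .$$

*If $\kappa$ takes at most $L$ values, then $\pi^\kappa(S^*)\le n^{CL}\pi(S^*)$.*

This class contains the zero-payoff benchmark of Badev's Theorem 2. Its kernels commute, so a rule gains only from deciding how many meetings of each size to hold. Sizes closer than about $\sqrt{n/\log n}$ have nearly interchangeable effects. That leaves about $\sqrt{n\log n}$ instruments, each worth a polynomial factor. All proofs are in Appendix A.

### 3.2 A game with peer effects

Let $n=3m$. There are $m$ committed smokers ($v_i=+\infty$), $m$ committed non-smokers ($v_i=-\infty$) and $m$ undecided players ($v_i=0$). Links form only between an undecided and a committed player, so $w_{ij}=-\infty$ for the other pairs. Set $\phi=q=\psi=0$ and, for $0<p_0<p_1<1$,

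$$w=\log\frac{p_0}{1-p_0},\qquad \phi_S=\phi_N=\log\frac{p_1}{1-p_1}-w .$$

Under $\pi$, the undecided players smoke independently with probability $1/2$. Given behaviors, permitted links are independent. They have probability $p_1$ between players who behave alike and $p_0$ otherwise.

Fix a target profile $a^*\in\{0,1\}^m$, and let $M(S)$ count the undecided players with $a_i=a_i^*$. For $a^*\equiv1$ this is the number of undecided smokers. Let $\chi$ be the probability under $\pi$ that a given undecided player has equally many smoking and non-smoking friends.

**Proposition 1.** *Suppose $m^{-2}\le p_0<p_1=O(\log m/m)$. There is a constant $C$ such that, for every size rule, initial state, target and period $t\ge2n^5$,*

$$|M(S_t)-m/2|\le\sqrt{m/\chi}\;\log^Cm,$$

*except with a probability that vanishes faster than any power of $m$.*

With bounded mean degrees, $\chi$ is bounded away from zero. The next result shows that the bound has the right exponent when degrees are logarithmic, up to the point where it becomes vacuous.

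**Theorem 2.** [Peer effects] *Fix $\lambda_1>\lambda_0>0$. Let $p_j=\lambda_j\log m/m$ and $H=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$. Uniformly in the target $a^*$:*

1. *If $H\le1$, then $\max_\kappa\mathbb E_{\pi^\kappa}M-m/2=m^{(1+H)/2+o(1)}$.*
2. *If $H>1$, then some Markov rule with only two sizes has $\mathbb E_{\pi^\kappa}M=(1-o(1))m$.*

The infinite payoffs are a convenience. For each $n$ there are finitely many Markov rules, and each $\pi^\kappa$ is continuous at the limit because the limiting chain has one recurrent class. Theorem 2 therefore also holds with sufficiently large finite values, which may depend on $n$.

### 3.3 Discussion

An informal count explains the exponent. Here $\chi=m^{-H+o(1)}$, and about $m\chi$ players are close to switching at any time. A large meeting makes switching easier. The rule calls large meetings when those close to switching happen to be mostly on the wrong side of the target.

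If $m\chi$ is large, this imbalance is a sampling fluctuation of order $\sqrt{m\chi}$. An accumulated shift decays at rate $\chi$, so it settles at order $\sqrt{m/\chi}$. If $m\chi$ is small, players come close to switching one at a time. A common meeting size then works like an instrument aimed at one person.

The number of undecided players whose behavior is not a strict best response to the network is binomial under $\pi$. Its mean is $m^{1-H+o(1)}$, by (6) below. This gives the equilibrium reading of the threshold.

For inference, the relevant comparison is with the standard deviation $\sqrt m/2$ of $M$ under $\pi$. For every $H>0$, the worst-case bias exceeds it by a power of $m$. For $H>1$, the target can be any function of observed characteristics. Smoking can then be almost perfectly predicted by a covariate that does not enter anyone's payoff.

## 4 Concluding remarks

Invariance to every fixed meeting size gives only limited protection when the size responds to play, and Theorems 1 and 2 measure that protection in two classes of games. The bounds concern the worst rule, and they do not say that actual schools follow such a rule. Nor do they cover games in which undecided players befriend one another under peer effects, or games with degree costs and triangle payoffs. Theorem 2 does rule out any approximate extension of $k$-invariance that covers all size rules and all payoffs in the model, even for the smoking rate alone.

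## Appendix A. Proofs

Throughout, $n$ is large. A quantity is *negligible* if it vanishes faster than every power of $n$.

### A.1 Proof of Theorem 1

Here $\pi$ is a product measure. Each coordinate takes each value with probability at least $\delta=1/(1+e^{\bar v})$, so $\min\pi\ge\delta^{n^2}$. Constants may depend on $\delta$.

**Lemma 1.** *Let $G_1,\dots,G_L$ be commuting $\pi$-reversible Markov kernels whose eigenvalues on mean-zero functions have modulus at most $1-1/(2n^2)$. Suppose that $K_kf\le(1+2n^{-6})\max_lG_lf$ pointwise, for all $f\ge0$ and all sizes $k$ used by $\kappa$. Then $\pi^\kappa\le4(n^5+1)^L\pi$.*

*Proof.* For a vector $\mathbf c$ of nonnegative integers, put $G^{\mathbf c}=\prod_lG_l^{c_l}$ and $|\mathbf c|=\sum_lc_l$. Commutation gives, for every $l$ and $f\ge0$,

$$G_l\sum_{|\mathbf c|=t-1}G^{\mathbf c}f\le\sum_{|\mathbf c|=t}G^{\mathbf c}f .$$

Conditioning on the first step and using induction,

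$$\Pr(S_t=S^*\mid S_0=S)\le(1+2n^{-6})^t\sum_{|\mathbf c|=t}G^{\mathbf c}(S,S^*).$$

Take $t=n^5$. The prefactor is at most $2$, and there are at most $(t+1)^L$ terms. Each is at most $\pi(S^*)(1+e^{-t/(2n^2)}/\min\pi)\le2\pi(S^*)$. Average over $S\sim\pi^\kappa$. ∎

**Lemma 2.** *Fix $\vartheta\in(0,1)$. There are $L=O(\sqrt{n\log n})$ distributions on $\{0,\dots,n-1\}$, each with mass at most $1-\vartheta$ at zero, with the following property. For $1\le r<n$, the distribution $\mathrm{Bin}(r,\vartheta)$ is pointwise within $n^{-7}$ of a nonnegative combination of them whose weights sum to at most $1+n^{-7}$.*

*Proof.* For $r<2\sqrt n$, include $\mathrm{Bin}(r,\vartheta)$ itself. Otherwise let $R$ be the power of two with $2R\le r<4R$, and let $h=\lfloor c\sqrt{R/\log n}\rfloor$. In the convolution

$$\mathrm{Bin}(r,\vartheta)=\mathrm{Bin}(R,\vartheta)*\mathrm{Bin}(r-R,\vartheta),$$

replace the second factor by $h$ times its restriction to multiples of $h$. With $b(\omega)=1-\vartheta+\vartheta e^{\mathrm i\omega}$, the Fourier transform changes by

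$$\sum_{l=1}^{h-1}b(\omega)^R\,b(\omega+2\pi l/h)^{r-R}.$$

In each term, one of the two arguments is at distance at least $\pi/h$ from $2\pi\mathbb Z$. The sum is thus at most $he^{-c'R/h^2}\le n^{-7}$ in modulus, for small $c$. This bounds both the pointwise error and the error in total mass.

The approximation is a combination of shifts of $\mathrm{Bin}(R,\vartheta)$ by multiples of $h$. Each $R$ needs $O(\sqrt{R\log n})$ shifts. Sum over powers of two. ∎

**Upper bound.** Let $\Pi_e$ redraw coordinate $e$ from its marginal. Put $\vartheta=1-\delta/2$ and write $\Pi_e=\vartheta R_e+(1-\vartheta)\mathrm{Id}$. Then $R_e$ is a reversible Markov kernel whose nontrivial eigenvalue lies in $[-1/3,0)$.

Let $F_j$ draw a uniform leader, redraw her behavior, and apply $R_e$ to $j$ uniformly chosen links of hers. Then

$$K_{r+1}=\sum_j\mathrm{Bin}(r,\vartheta)(j)\,F_j .$$

Products of centered coordinates form a common eigenbasis of the $F_j$, so these kernels commute. For $j\ge1$, a given link is touched with probability at least $2/n^2$, and a given behavior with probability $1/n$. The nontrivial eigenvalues of $F_j$ therefore have modulus at most $1-n^{-2}$.

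Any mixture of the $F_j$ with weight at most $1/2$ on $F_0$ thus meets the spectral condition of Lemma 1. Applying the lemma to the $K_k$ themselves proves the last claim of the theorem.

For unrestricted rules, let $G_l^0$ be the mixtures given by the distributions of Lemma 2, and let $\bar F=n^{-1}\sum_jF_j$. For $f\ge0$,

$$K_kf\le(1+n^{-6})\max_lG_l^0f+n^{-6}\bar Ff .$$

Apply Lemma 1 with $G_l=[(1+n^{-6})G_l^0+n^{-6}\bar F]/(1+2n^{-6})$.

**Lower bound.** For a large constant $C_0$, put

$$h=\lceil C_0\sqrt{n/\log n}\rceil,\qquad L=\lfloor n/(4h)\rfloor,\qquad r_l=\lceil n/4\rceil+lh\quad(0\le l<L).$$

For $\mathbf c\in\{0,\dots,\lfloor n^{0.1}\rfloor\}^L$, let $K^{\mathbf c}=\prod_lK_{r_l+1}^{c_l}$. This kernel is reversible because its factors commute.

Repeat the following cycle. Hold $n^5$ meetings of size 2, after which the law of the state is at least $\pi/2$ pointwise. Observe the state $S$, and run the schedule $\mathbf c$ that maximizes $K^{\mathbf c}(S,S^*)$. By reversibility, the cycle ends at $S^*$ with probability at least $\pi(S^*)\Sigma/2$, where

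$$\Sigma=\sum_S\max_{\mathbf c}K^{\mathbf c}(S^*,S).$$

A cycle lasts at most $2n^5$ periods. By Fact 1, it suffices to show that $\log\Sigma\ge cL\log n$. This is done by estimating $\mathbf c$ from one draw $S\sim K^{\mathbf c}(S^*,\cdot)$.

Let $T=|\mathbf c|\le Ln^{0.1}=n^{0.6+o(1)}$, and let $U$ be the set of leaders. With probability $1-o(1)$, each leader has at least $\delta n/8$ links that differ from $S^*$. Any other player has at most $T$. So $U$ can be read off $S$ with probability $1-o(1)$, and it suffices to analyze an estimator that knows $U$.

By Markov's inequality, with probability $1-o(1)$ at most $n^{0.21}$ meetings have a leader who leads more than once. Condition on a sequence of leaders with this property.

For $i\in U$, consider the players $j\notin U$ with $g_{ij}\ne g^*_{ij}$. Keep each independently with probability $\delta/\pi(g_{ij}\ne g_{ij}^*)$, and let $X_i$ be the number kept. The $X_i$ are independent. Given the number $r_i'$ of players outside $U$ whom $i$ met, $X_i\sim\mathrm{Bin}(r_i',\delta)$.

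Let $\lambda=(n-|U|)/(n-1)$. For $|\omega|\le\pi/h$, define $\zeta$ by $1-\delta+\delta\zeta=e^{\mathrm i\omega/\lambda}$. For large $C_0$,

$$\mathbb E[\zeta^{X_i}\mid r_i']=e^{\mathrm i\omega r_i'/\lambda},\qquad
\mathbb E|\zeta|^{2X_i}\le\Big(1+\frac{|e^{\mathrm i\omega/\lambda}-1|^2}{\delta}\Big)^n\le n^{0.02}.$$

If $i$ leads exactly one meeting, of size $r+1$, then $r_i'$ is hypergeometric with mean $\lambda r$ and variance at most $T$. Hence $|\mathbb E\zeta^{X_i}-e^{\mathrm i\omega r}|\le\omega^2T$. So $\sum_{i\in U}\zeta^{X_i}$ estimates $\sum_lc_le^{\mathrm i\omega r_l}$ with bias at most $\omega^2T^2+2n^{0.21}\le n^{0.22}$. Its mean squared error is at most $2Ln^{0.12}$.

Use the $L$ multiples of $2\pi/(Lh)$ in $(-\pi/h,\pi/h]$ as frequencies. Fourier inversion and Parseval's identity give a real estimator with $\mathbb E\|\hat{\mathbf c}-\mathbf c\|_2^2\le2Ln^{0.12}$. After removing the conditioning, $\mathbf c$ lies within distance $\sqrt{8L}\,n^{0.06}$ of $\hat{\mathbf c}$ with probability at least $1/2$.

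A ball of that radius in $\mathbb R^L$ contains at most $(Cn^{0.06})^L$ integer points, by volume. Summing the success probabilities over all $\mathbf c$ gives

$$\tfrac12\,n^{0.1L}\le(Cn^{0.06})^L\,\Sigma .$$

Since $L$ has order $\sqrt{n\log n}$, the proof is complete. ∎

### A.2 One undecided player

The *type* of an undecided player $i$ is $z=(s,x,y)$. Here $s=2a_i-1$, and $x$ and $y$ count her smoking and non-smoking friends. Let $\nu$ be its law under $\pi$. Norms, inner products and variances of functions of the type refer to $\nu$.

Under $K_k$, her type is a Markov chain with a $\nu$-reversible kernel $P_k$. The reflection $(s,x,y)\mapsto(-s,y,x)$ preserves $\nu$ and $P_k$. A function is *odd* if reflection changes its sign. Put

$$\alpha_k=\frac{k-1}{n-1},\qquad \ell=\lceil\log^2n\rceil,\qquad\mathcal E_k(f)=\langle f,(\mathrm{Id}-P_k)f\rangle .$$

Let $Z$ be the set of types with $x,y\le2\ell$. Call a state *good* if all degrees are at most $\ell$.

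**Lemma 3.** *Under the hypothesis of Proposition 1:*

*(i) For all $f$,*
$$\mathcal E_k(f)\ge\frac1n\,\mathbb E\operatorname{Var}(f\mid x,y)+\frac{\alpha_k}n\,\mathbb E\operatorname{Var}(f\mid s)\ge\frac{\alpha_k\chi}{3n}\operatorname{Var}f .$$

*(ii) For $z\in Z$, $\nu(z)\ge e^{-\ell^2/2}$. From such a type, one step changes $(x,y)$ with probability at most $\alpha_k\ell^2/n$, and changes $z$ with probability at most $\ell^2/n$.*

*(iii) Under any size rule and for $t\ge n^4$, the state $S_t$ is good except with negligible probability.*

*Proof.* (i) The form $\mathcal E_k(f)$ is the average, over meetings, of the expected variance of $f$ given the coordinates that are not redrawn. She leads with probability $1/n$, and her behavior is then among those redrawn. This gives the first term. Each of her links is redrawn by its other endpoint with probability $\alpha_k/n$. Her links are independent given $s$, so the Efron–Stein inequality gives the second term.

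Let $f_\pm=\mathbb E[f\mid s=\pm1]$, so that $\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid s)+(f_+-f_-)^2/4$. Write

$$f_+-f_-=[f_+-f(1,x,x)]+[f(1,x,x)-f(-1,x,x)]+[f(-1,x,x)-f_-].$$

Square and integrate over the event $x=y$, on which $s$ is uniform given the links. This gives $\chi(f_+-f_-)^2\le6\,\mathbb E\operatorname{Var}(f\mid s)+12\,\mathbb E\operatorname{Var}(f\mid x,y)$, and the second inequality follows.

(ii) We have $\nu(z)\ge\frac12p_0^{4\ell}(1-p_1)^{2m}$. One of her links changes with probability at most $(2\alpha_k/n)(4\ell+2mp_1)$. Her behavior changes with probability at most $1/n$.

(iii) Let $d$ be the degree of any player, and put $\xi=(e-1)np_1-(1-e^{-1})d$. If she leads, $e^d$ is multiplied in expectation by at most $e^{\alpha_k\xi}$. Meetings led by others add at most $(\alpha_k/n)\xi e^d$ to the expected change. Since $\xi\le-1$ once $d\ge C\log n$, the next degree $d'$ satisfies

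$$\mathbb Ee^{d'}\le\big(1-1/(2n^2)\big)e^d+n^{O(1)}$$

for every size. Thus $\mathbb Ee^d\le n^{O(1)}$ for $t\ge n^4$. Use Markov's inequality and a union bound. ∎

### A.3 Proof of Proposition 1

We prove more. For every set $U$ of undecided players, every odd $h$ with $|h|\le1$, and $t\ge2n^5$,

$$\Big|\sum_{i\in U}h(z_i)\Big|\le\sqrt{m/\chi}\;\ell^{O(1)}\quad\text{except with negligible probability.}\tag{1}$$

The proposition follows by taking $h=s$ on the two sets $\{i:a_i^*=1\}$ and $\{i:a^*_i=0\}$.

**Step 1: two entropies.** For $z\in Z$, define the padded count $N_z=\ell^2+\#\{i\in U:z_i=z\}$. Let $\tilde m=\sum_zN_z\le2m$. Put $u(z)=N_z/\nu(z)$ on $Z$ and $u=0$ elsewhere, and let $\bar u=\mathbb E[u\mid x,y]$. On $Z$, both functions lie in $[1,e^{\ell^2}]$. For $f\in\{u,\bar u\}$, define

$$V_f=\mathbb E_\nu[f\log(f/\tilde m)],\qquad A=V_u-V_{\bar u},\qquad J=\|\sqrt u-\sqrt{\bar u}\|_2^2 .$$

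Two entropies are needed because, for small $k$, behaviors move much faster than links.

For $t\ge0$, we have $(\sqrt t-1)^2\le t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$. For a nonnegative random variable $X$, we have $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le2\operatorname{Var}\sqrt X$. Together these give

$$V_f\le\ell^3\operatorname{Var}\sqrt f,\qquad J\le A\le\ell^3J,\qquad J\le2\,\mathbb E\operatorname{Var}(\sqrt u\mid x,y).\tag{2}$$

**Step 2: one meeting.** Start from a good state and fix $k$. Except with negligible probability, all degrees after the meeting are at most $2\ell$. On this event at most $3\ell$ undecided players change type.

A *move* is a change of type $z\to z'$ in $Z$ by a player in $U$. When $f=\bar u$, count only the moves that change $(x,y)$. By Lemma 3(ii), a player moves with probability at most $r_f$, where $r_u=\ell^2/n$ and $r_{\bar u}=\alpha_k\ell^2/n$.

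Put $b=\log(f(z')/f(z))$, so $|b|\le\ell^2$. The remainder in the linear expansion of $N\log N$ lies between $0$ and $(\Delta N)^2/N$. Therefore

$$0\le\Delta V_f-\sum_{\text{moves}}b\le3\ell\sum_{\text{moves}}\Big(\frac1{N_z}+\frac1{N_{z'}}\Big)\le18 .$$

Let $\theta=\ell^{-6}$, so that $\theta|\Delta V_f|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and the Cauchy–Schwarz inequality,

$$e^{\theta\Delta V_f}\le1+\theta\sum_{\text{moves}}\Psi(z,z'),\qquad\Psi=b+6\ell^{-5}b^2+6\ell\Big(\frac1{N_z}+\frac1{N_{z'}}\Big).$$

Let $c(z,z')=\nu(z)P_k(z,z')$, which is symmetric. The expected number of moves $z\to z'$ is $c(z,z')u(z)-\ell^2P_k(z,z')$. The second term contributes at most $\ell^{O(1)}r_f$ to the expected sum of $\Psi$.

To treat the first term, put

$$\varDelta=\big|\sqrt{f(z)}-\sqrt{f(z')}\big|,\qquad e_z=\big|\sqrt{u(z)}-\sqrt{f(z)}\big|,\qquad \mathcal D=\sum c\,\varDelta^2,$$

where sums run over the ordered pairs that count as moves. The inequality $b\le2(e^{b/2}-1)$ and the symmetry of $c$ give $\sum c\,f(z)\,b\le-\mathcal D$.

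Next, $|e^{b/2}-1|\ge|b|/(2+|b|)$ gives $|b|\sqrt{f(z)}\le2\ell^2\varDelta$. Also $|u(z)-f(z)|\le e_z^2+2e_z\sqrt{f(z)}$ and $\sqrt{u(z)}\le\sqrt{u(z')}+e_z+\varDelta+e_{z'}$. Hence

$$
\begin{aligned}
|u(z)-f(z)|\,|b|&\le\varDelta^2/4+17\ell^4e_z^2,\\
u(z)\,b^2&\le8\ell^4\varDelta^2+2\ell^4e_z^2,\\
c\,u(z)/N_z&=P_k(z,z'),\\
c\,u(z)/N_{z'}&\le4P_k(z',z)+4\ell^{-2}c\,(\varDelta^2+e_z^2+e_{z'}^2).
\end{aligned}
$$

Let $J_u=0$ and $J_{\bar u}=J$, so that $\sum c\,e_z^2\le r_fJ_f$. Adding up,

$$\sum c\,u(z)\,\Psi\le-\mathcal D/2+\ell^{O(1)}r_f(1+J_f).$$

Finally, $\mathcal E_k(\sqrt f)=\mathcal D/2+\sum_{z\in Z}\nu(z)f(z)P_k(z,Z^c)$. The terms with $x,y\le\ell$ are negligible. The remaining types are unoccupied, so each contributes at most $2\ell^2r_f$. It follows that

$$\mathbb E\big[e^{\theta\Delta V_f};\text{ next state good}\big]\le1+\theta\big[\ell^{O(1)}r_f(1+J_f)-\mathcal E_k(\sqrt f)\big].\tag{3}$$

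**Step 3: one Lyapunov function for all sizes.** By (2) and Lemma 3(i), there is a constant $C_1>0$ such that the right side of (3) is at most

$$1+\frac\theta n\big[\ell^{C_1}-\ell^{-4}(A+\alpha_k\chi V_u)\big]\qquad\text{for }f=u,\tag{4}$$

$$1+\frac{\theta\alpha_k}n\big[\ell^{C_1}(1+A)-\ell^{-4}\chi V_{\bar u}\big]\qquad\text{for }f=\bar u.\tag{5}$$

Set $A_0=\ell^{C_1+7}$, $V_0=\ell^{2C_1+12}/\chi$ and

$$F=e^{\theta V_u}+e^{\theta(V_{\bar u}+A_0)} .$$

Suppose $V_u\ge V_0$. If $A\ge A_0/2$, then (4) is at most $1-n^{-2}$. If $A\le2A_0$, then (5) is at most $1-n^{-2}$. When one of these two conditions fails, the corresponding term of $F$ is at most $e^{-\theta A_0/2}$ times the other term. That ratio is negligible, and each term grows by a factor of at most $e$.

If instead $V_u<V_0$, the next value $F'$ is at most $e^{3\theta V_0}$. So from every good state and for every size,

$$\mathbb E[F';\text{ next state good}]\le(1-n^{-3})F+e^{3\theta V_0}.$$

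Iterate over the $n^5$ periods before $t$, using $F\le e^n$. By Lemma 3(iii), all these states are good except with negligible probability. Markov's inequality then gives $V_u\le5V_0$ except with negligible probability.

Since $h$ is odd, it has mean zero under $\nu$ and the padding cancels. Pinsker's inequality gives $|\sum_{i\in U}h(z_i)|=|\sum_zh(z)N_z|\le\sqrt{2\tilde mV_u}$, which proves (1). ∎

### A.4 Proof of Theorem 2

Chernoff's bound, applied to $(\lambda_0/\lambda_1)^{s(x-y)/2}$, gives the first estimate below. With $t=0$ it bounds $\chi$ from above. Stirling's formula at $x=y=\lfloor\sqrt{\lambda_0\lambda_1}\log m\rfloor$ gives the matching lower bound:

$$\nu\big(s(x-y)\le t\big)\le(\lambda_1/\lambda_0)^{t/2}m^{-H},\qquad\chi=m^{-H+o(1)}.\tag{6}$$

The upper bound in part 1 now follows from Proposition 1.

For the lower bounds, reflect the types of the players with $a^*_i=0$, so that $M-m/2=\frac12\sum_is_i$. Their types still have law $\nu$ and kernels $P_k$. Fix a small $\alpha>0$ and put $H'=(1-\alpha)H$. Constants $C$ depend only on $\lambda_0,\lambda_1$ and may change from line to line.

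**Step 1: quiet phases.** A *quiet phase* consists of a Poisson number of meetings of size 2, with mean $T=n^2\ell^3$. Such a meeting involves the free coordinates of at most one undecided player. By Poisson thinning, the undecided players evolve independently, with semigroup $Q_t=e^{t(P_2-\mathrm{Id})}$ for $0\le t\le T$.

At size 2, the sign of $x-y$ changes only on entering or leaving a tie. By reversibility, (6) and Lemma 3(ii), this has stationary probability at most $n^{-2}m^{-H+o(1)}$ per step. Also $\|s-\operatorname{sign}(x-y)\|_1\le2m^{-H}$. So for some $\eta=m^{-H+o(1)}$,

$$\|Q_ts-s\|_1\le\eta\qquad(0\le t\le T).\tag{7}$$

Let $0=\mu_0<\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathrm{Id}-P_2$, and let $f_1$ be a normalized eigenfunction for $\mu_1$. The functions with $\mathbb E[f\mid s]=0$ form a subspace of codimension two. On it, Lemma 3(i) gives $\mathcal E_2(f)\ge n^{-2}\|f\|_2^2$. Hence $\mu_2\ge n^{-2}$.

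The spectral expansion now shows that $Q_T(z,\cdot)$ is within $e^{-\ell^3}/\sqrt{\nu(z)}$ of $(1+e^{-\mu_1T}f_1(z)f_1)\nu$ in total variation. For $z\in Z$ this error is negligible.

Define $\gamma=Q_Ts$. It is odd, with $|\gamma|\le1$ and $\|\gamma-s\|_1\le\eta$. It equals $e^{-\mu_1T}\langle s,f_1\rangle f_1$ up to a negligible error, both in $L^2$ and pointwise on $Z$. Since $\langle s,\gamma\rangle\ge1-\eta$, both $e^{-\mu_1T}$ and $\langle s,f_1\rangle^2$ lie in $[1-2\eta,1]$. Thus, for $z\in Z$ and up to negligible errors,

$$Q_T(z,\cdot)=\big(1+\rho\,\gamma(z)\,\gamma\big)\nu,\qquad Q_T\gamma(z)=e^{-\mu_1T}\gamma(z),\tag{8}$$

where $\rho=1+O(\eta)$ does not depend on $z$.

**Step 2: bursts.** A *burst* consists of $\lfloor n/\ell^3\rfloor$ meetings of size $\lceil\alpha n\rceil$. Let $B$ be its kernel on one player's type. Define

$$D=B\gamma-\gamma,\qquad\mathcal V=\{z:s=-1,\ |x-y|\le4\lambda_1\alpha\log m\}.$$

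The function $D$ is odd and $|D|\le2$. We claim that

$$\nu(\mathcal V)\le m^{-H+C\alpha},\qquad\|D\|_1\le m^{-H'+o(1)},\qquad\langle D,1_{\mathcal V}\rangle\ge m^{-H'-o(1)}.\tag{9}$$

The first bound follows from (6). Since $\|D-(Bs-s)\|_1\le2\eta$, it suffices to prove the other two for $Bs-s$.

Her behavior changes only when she leads. Except with negligible probability, such a meeting leaves out $(1-\alpha)m+O(m^{2/3})$ members of each committed group. Let $\varrho$ be the conditional probability that $s=1$, given her links to those left out. In stationarity she switches with conditional probability $2\varrho(1-\varrho)\le\sqrt{\varrho(1-\varrho)}$.

The expectation of this bound is at most the product of the Hellinger affinities of the links left out. Each affinity is at most $1-(\sqrt{p_1}-\sqrt{p_0})^2/2$, so the product is at most $m^{-H'+o(1)}$. She leads at most once in expectation, which proves the second bound.

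For the third bound, consider a meeting that she leads, starting from $\nu$ conditioned on $s=-1$.

- By Stirling's formula, with probability $m^{-H'-o(1)}$ she has exactly $\lfloor(1-\alpha)\sqrt{\lambda_0\lambda_1}\log m\rfloor$ friends among those left out of each group.
- Independently, with probability bounded away from zero, she has at most $4\lambda_1\alpha\log m$ friends in the meeting.

On these events her type is in $\mathcal V\cap Z$ and $\varrho=1/2+o(1)$, so she switches with probability $1/2+o(1)$.

From any type in $Z$, with probability at least $\ell^{-3}/2$ she leads exactly once in the burst and none of her links changes beforehand. Since $Bs-s$ on $\mathcal V$ is twice the probability of ending at $s=1$, the third bound follows.

**Step 3: the rule.** Repeat the following cycle. Hold a quiet phase and observe the types $z_i$. Then hold a burst if and only if

$$Y=\sum_iD(z_i)>0 .$$

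The states at the starts of cycles form a finite irreducible Markov chain. Take it to be stationary, and let $\Gamma$ be the sum of $\gamma$ over the undecided players at the start of a cycle.

Cycles have polynomial mean length. So any set of states with negligible long-run frequency also has negligible probability at the start of a cycle. In particular, Lemma 3(iii) and (1) apply there. Negligible errors are omitted from now on.

Given the starting state, (8) shows that the observed types are independent with laws $(1+c_i\gamma)\nu$, where $|c_i|\le2$ and $\sum_ic_i=\rho\Gamma$. A burst raises the expected sum of $\gamma$ by $Y$. Stationarity therefore gives

$$\mathbb EY_+=(1-e^{-\mu_1T})\,\mathbb E\Gamma,\qquad0\le1-e^{-\mu_1T}\le2\eta .\tag{10}$$

**Step 4: the case $H>1$.** Choose $\alpha$ so small that $m\nu(\mathcal V)\le m^{-\epsilon}$ for some $\epsilon>0$. Let $E$ be the event that some observed type is in $\mathcal V$. Given the starting state, independence and (9) yield

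$$
\begin{aligned}
\mathbb E[D(z_i)1_E]&\ge\langle(1+c_i\gamma)D,1_{\mathcal V}\rangle-9m\,\nu(\mathcal V)\|D\|_1\\
&\ge(1-c_i)\langle D,1_{\mathcal V}\rangle-O(\eta)-m^{-H'-\epsilon+o(1)} .
\end{aligned}
$$

The second line uses $s=-1$ on $\mathcal V$ and $\|\gamma-s\|_1\le\eta$. Sum over $i$, and use $Y_+\ge Y1_E$ and (10). This gives

$$\langle D,1_{\mathcal V}\rangle\,(m-\rho\,\mathbb E\Gamma)\le m\big[O(\eta)+m^{-H'-\epsilon+o(1)}\big].$$

By (9), and because $H'<H$, we conclude that $\mathbb E\Gamma=(1-o(1))m$.

**Step 5: the case $H\le1$.** Condition on the starting state. The mean of $Y$ is $\rho\langle\gamma,D\rangle\Gamma$. Since $B$ is a contraction, (9) gives $-m^{-H'+o(1)}\le\langle\gamma,D\rangle\le0$.

The function $\gamma D^2$ is odd, so $\mathbb ED(z_i)^2=\|D\|_2^2$ for every $i$. By the Cauchy–Schwarz inequality and (9),

$$\|D\|_2^2\ge\langle D,1_{\mathcal V}\rangle^2/\nu(\mathcal V)\ge m^{-H-C\alpha}.$$

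The squared mean of $D(z_i)$ is at most $m^{-2H'+o(1)}$. So for small $\alpha$, the variance $\sigma^2$ of $Y$ is at least $m^{1-H-C\alpha}$.

The fourth central moment of $Y$ is at most $3\sigma^4+16\sigma^2$. Hölder's inequality then gives

$$\mathbb E|Y|\ge\tfrac12\,\mathbb E|Y-\mathbb EY|\ge c\min(\sigma,\sigma^2)\ge m^{(1-H)/2-C\alpha}.$$

Insert $Y_+=(Y+|Y|)/2$ in (10) and average over the starting state:

$$\big[2(1-e^{-\mu_1T})-\rho\langle\gamma,D\rangle\big]\,\mathbb E\Gamma\ge m^{(1-H)/2-C\alpha}.$$

The bracket is nonnegative and at most $m^{-H'+o(1)}$. Hence $\mathbb E\Gamma\ge m^{(1+H)/2-C\alpha}$.

**Step 6: from $\Gamma$ to behaviors.** Let $h_t=Q_ts$. At time $t$ of the next quiet phase, the expected value of $\sum_is_i$ is

$$\mathbb E\sum_ih_t(z_i)+\mathbb E\Big[1_{\{Y>0\}}\sum_i(Bh_t-h_t)(z_i)\Big].$$

By (7) and (8), the first term is $(1+O(\eta))\mathbb E\Gamma$. In the second term, $Bh_t-h_t$ is odd, is bounded by $2$, and has $L^1$ norm at most $m^{-H'+o(1)}$. By conditional independence, this term is at most

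$$m^{-H'+o(1)}\,\mathbb E|\Gamma|+2\sqrt m$$

in absolute value.

If $H>1$, this is $o(m)$. If $H\le1$, then (1) gives $\mathbb E|\Gamma|\le m^{(1+H)/2+o(1)}$, so the term is $o(\mathbb E\Gamma)$ for small $\alpha$.

The expected sum of a function over the periods of a quiet phase equals the integral of its expectation over $t\in[0,T]$. Bursts take up at most a fraction $1/n$ of all periods. The long-run average of $\sum_is_i$ is therefore $(1+o(1))\mathbb E\Gamma$.

By Fact 1, a Markov rule with sizes $2$ and $\lceil\alpha n\rceil$ does at least as well. This proves part 2. Since $\alpha$ can be arbitrarily small, it also proves the lower bound in part 1. ∎
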